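# A short proof of the asymptotic optimality of leave-subject-out model averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Zhang, Wang and Zou (2016) gave conditions under which leave-subject-out model averaging for longitudinal data asymptotically attains the smallest squared error over the weight simplex. This paper proves their theorem in about a page, by projecting the error vector onto one low-dimensional subspace. The proof keeps their bounds on the subject leverages, the mean, the error covariance and the working covariances, and a weaker form of their growth condition on the minimal risk. It needs no fourth moments, no independence between subjects and no condition on the sum of the candidate risks. With one further matrix inequality, the projection also gives their time series theorem. There, for boundedly many models of fixed dimension with bounded deletion windows, and under their mixing, moment and design conditions, it is enough that the minimal risk diverges.

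*JEL classification:* C51, C52

*Keywords:* Asymptotic optimality; Cross-validation; Longitudinal data; Model averaging; Orthogonal projection

## 1. Introduction

A model averaging estimator is called asymptotically optimal if the ratio of its loss to that of the best convex combination of the candidates tends to one. Building on Li (1987), results of this kind were obtained for Mallows weights by Hansen (2007) and Wan et al. (2010), and for jackknife weights by Hansen and Racine (2012) and Zhang et al. (2013). With longitudinal data it is natural to delete whole subjects, as in Rice and Silverman (1991) and Xu and Huang (2012). Gao et al. (2016), hereafter GZWZ, used this device to choose weights. Their main result, Theorem 2.1, establishes asymptotic optimality under seven conditions. Its proof reduces the claim to six uniform convergence statements. These are verified with two lemmas, a variance bound for quadratic forms from Xu and Huang (2012), and union bounds over models and pairs of models.

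Later work has sharpened the theory in neighbouring settings. Zhang (2021) weakened the conditions for least squares averaging, under fourth moments. For Mallows weights with independent errors, Bellec (2018) and Peng (2025, 2026) proved oracle inequalities under Gaussian, fourth-moment and sub-Gaussian assumptions, respectively. Yu et al. (2024) treated leave-subject-out weights for general losses, assuming fixed subject sizes and convergence of the candidate estimators to limits. These results concern other criteria or rest on other hypotheses, and we know of no earlier proof of the GZWZ theorem shorter than the original.

The proof given here starts from one observation. The candidate fits lie in a common low-dimensional subspace and depend on the errors only through their projection onto it. The growth condition of GZWZ makes the dimension of this subspace negligible relative to the minimal risk. A bound on the second moment of the projected error then handles all weights at once, and the rest is the triangle inequality and the deletion identity. Two of the seven conditions, and half of a third, are never used.

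The ingredients have precedents. Projecting the noise onto the span of the candidates is the classical argument for least squares aggregation of deterministic functions (Nemirovski, 2000; Tsybakov, 2003; Rigollet, 2012), and Lemma 1 below is a version of it. The deletion identity and the symmetrization of the smoothing matrix appear in Xu and Huang (2012) and GZWZ, and we rederive both. Our contribution is to project onto the column and row spaces of all the smoothing matrices. This single projection both compares the criterion with the loss and bounds the minimal loss from below.

For time series, averaging by cross-validation with deleted blocks was studied by Cheng and Hansen (2015), GZWZ and Liao and Tsay (2020). For completeness we also prove Theorem 3.1 of GZWZ. In their setting of fixed dimensions and bounded windows, and under their mixing, moment and design conditions, we need only that the minimal risk diverges, at any rate.

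Section 2 treats longitudinal data, Section 3 treats time series, and Section 4 concludes. The proofs are in the Appendix.

## 2. Leave-subject-out averaging with longitudinal data

### 2.1. Model and candidate estimators

Subject $i=1,\dots,n$ has a response vector $Y_i$ of length $T_i\ge1$. Stacking these gives a vector of length $N=\sum_iT_i$,

$$Y=\mu+\varepsilon,\qquad E(\varepsilon\mid\widetilde X)=0,\qquad E(\varepsilon\varepsilon'\mid\widetilde X)=\Sigma,$$

where $\widetilde X$ collects the covariates and $\mu=E(Y\mid\widetilde X)$. In GZWZ, $\mu$ is partially linear and the subjects are independent, so that $\Sigma$ is block diagonal. Neither restriction is needed here.

Candidate $s=1,\dots,S$ is specified by three matrices:

- an $N\times k_s$ regressor matrix $X^{(s)}$ of full column rank;
- a positive definite working covariance matrix $V_{(s)}$, block diagonal by subject;
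- a positive semi-definite penalty matrix $\Lambda^{(s)}$, written $\sum_l\lambda_l^{(s)}F_l^{(s)}$ in GZWZ.

As in the risk formula and the proof of GZWZ, these matrices are functions of $\widetilde X$. Corollary 2.1 relaxes this. The candidate estimator is

$$\hat\mu^{(s)}=P^{(s)}Y,\qquad P^{(s)}=X^{(s)}\big(X^{(s)\prime}V_{(s)}^{-1}X^{(s)}+\Lambda^{(s)}\big)^{-1}X^{(s)\prime}V_{(s)}^{-1}.$$

Let $P^{(s)}_{ii}$ be the diagonal block of $P^{(s)}$ for subject $i$, and let $k=\max_sk_s$. We write $\|\cdot\|$ for the Euclidean and spectral norms.

### 2.2. Weight choice criterion

Let $\mathcal H=\{w\in[0,1]^S:\sum_sw_s=1\}$. For any quantity indexed by $s$, the argument $w$ denotes its weighted average, so that $P(w)=\sum_sw_sP^{(s)}$ and $\hat\mu(w)=P(w)Y$. The loss and the risk are

$$L_n(w)=\|\hat\mu(w)-\mu\|^2,\qquad R_n(w)=\|\mu-P(w)\mu\|^2+\operatorname{tr}\{P(w)\Sigma P(w)'\},$$

and $\xi_n=\inf_{w\in\mathcal H}R_n(w)$.

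Let $\tilde\mu_i^{(s)}$ be the prediction for subject $i$ when candidate $s$ is fitted without that subject, and stack these vectors into $\tilde\mu^{(s)}$. The weight vector $\hat w$ is any minimizer over $\mathcal H$ of

$$\mathrm{LsoCV}(w)=\|Y-\tilde\mu(w)\|^2 .$$

### 2.3. Asymptotic optimality

Limits in this section are taken as $n\to\infty$. The quantities $S$, $k$ and $T_i$ may grow with $n$.

**Condition 1.** $\tau_n\equiv\max_{i,s}\operatorname{tr}P^{(s)}_{ii}=O(k/n)$ and $k=o(n)$ a.s.

**Condition 2.** $\|\mu\|^2=O(N)$ a.s.

**Condition 3.** $\|\Sigma\|\le C_\Sigma$ for a constant $C_\Sigma$.

**Condition 4.** Every $V_{(s)}$ has condition number at most $\kappa^2$, for a constant $\kappa\ge1$.

**Condition 5.** $\rho_n\equiv(S+N/n)\,k/\xi_n\to0$ a.s.

Conditions 1–4 are Conditions 2(i), 3, 5 and 7 of GZWZ. Their Condition 6 is $NkS/(n\xi_n)\to0$ a.s., which implies our Condition 5 because $S+N/n\le2SN/n$. Their Conditions 1 (fourth moments), 2(ii) (a second leverage bound) and 4 (on the sum of the candidate risks) are omitted. The following result therefore contains their Theorem 2.1.

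**Theorem 2.1.** *Under Conditions 1–5,*

$$\frac{L_n(\hat w)}{\inf_{w\in\mathcal H}L_n(w)}=1+O_p(\sqrt{\rho_n})\xrightarrow{p}1. \tag{1}$$

**Proof.** See the Appendix.

In practice the working covariances and tuning parameters are estimated. The same proof covers this case if the growth condition is placed on the loss.

**Corollary 2.1.** *Let $V_{(s)}$ and $\Lambda^{(s)}$ depend on $Y$, and keep them at their full-sample values when a subject is deleted. If Conditions 1–4 hold and $(S+N/n)k/\inf_{w\in\mathcal H}L_n(w)\xrightarrow{p}0$, then the ratio in (1) tends to one in probability.*

**Proof.** See the Appendix.

The minimal loss is at least the squared distance from $\mu$ to the span of all the regressors. This gives a sufficient growth condition that does not involve the estimated matrices.

## 3. Leave-subject-out averaging with time series

Following Section 3 of GZWZ, let

$$y_t=\mu_t+\varepsilon_t,\qquad \mu_t=f(y_{t-1})+\phi_2y_{t-2}+\dots+\phi_py_{t-p},\qquad t=1,\dots,T.$$

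Let $x_t\in\mathbb R^k$ consist of a fixed B-spline basis evaluated at $y_{t-1}$, followed by the linear lags of the largest candidate. Put $X=(x_1,\dots,x_T)'$. Candidate $s$ uses a subvector $x_t^{(s)}$ containing all the spline terms and some of the lags, and it has $V_{(s)}=I$. Its spline coefficients are penalized by the matrix $\lambda^{(s)}F$. Here $F$ is a common positive semi-definite matrix, and $\lambda^{(s)}\ge0$ may vary with $T$.

The prediction $\tilde\mu_t^{(s)}$ is computed without the observations $u$ for which $|u-t|\le b_s$. We take $k$ fixed, $S$ bounded and $b_s\le b$ for a constant $b$. Define $P^{(s)}$, $\hat w$ and the loss $L_T$ as in Section 2. For a constant $\sigma^2$, let

$$\xi_T^*=\inf_{w\in\mathcal H}\big[\|\mu-P(w)\mu\|^2+\sigma^2\operatorname{tr}\{P(w)^2\}\big].$$

Limits in this section are taken as $T\to\infty$.

**Condition 6.** For some $\gamma>2$ and $\delta>0$:

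(i) $\{(y_t,\varepsilon_t)\}$ is $\alpha$-mixing of size $-\gamma/(\gamma-2)$, that is, $\alpha(j)=O(j^{-\theta})$ for some $\theta>\gamma/(\gamma-2)$;

(ii) $E(\varepsilon_t\mid x_t)=0$;

(iii) $\sup_tE\|x_t\varepsilon_t\|^\gamma<\infty$;

(iv) $\sup_tE\|x_t\|^{\gamma+2\delta}<\infty$, and $E(X'X/T)$ is uniformly positive definite.

**Condition 7.** $\xi_T^*\xrightarrow{p}\infty$.

Condition 6 is Condition 8(i)–(iv) of GZWZ. Condition 7 weakens their Condition 9, which requires $\xi_T^*/\sqrt T\xrightarrow{p}\infty$. Their Conditions 3 and 8(v) are omitted.

**Theorem 3.1.** *In the setting of this section, under Conditions 6 and 7,*

$$\frac{L_T(\hat w)}{\inf_{w\in\mathcal H}L_T(w)}\xrightarrow{p}1.$$

**Proof.** See the Appendix.

We do not claim that this second proof is shorter than the original. GZWZ obtain their bound (A.24) by repeating an argument that uses leverages of order $1/T$. That order is not among the hypotheses of their Theorem 3.1, and it can fail when the lags are unbounded. Lemma 2 below lets us work with leverages that merely tend to zero.

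## 4. Conclusion

Under Conditions 1–5, the optimality of leave-subject-out averaging follows from two facts. The criterion is uniformly close to the residual sum of squares. The residual sum of squares, up to a term free of the weights, involves only a low-dimensional projection of the errors. The argument relies on $Sk$ being small relative to the minimal risk, as the conditions of GZWZ guarantee. It does not address the regime in which the variance of the candidates is comparable to the minimal risk.

## Appendix

We drop the subscripts of $L_n$ and $L_T$, and let $w^\circ$ minimize $L$ over $\mathcal H$. Put $d^{(s)}=\hat\mu^{(s)}-\tilde\mu^{(s)}$ and

$$\Delta(w)=\mathrm{LsoCV}(w)-\|Y-\hat\mu(w)\|^2=2\{Y-\hat\mu(w)\}'d(w)+\|d(w)\|^2. \tag{A.1}$$

**Lemma 1.** *Let $\eta$ be the orthogonal projection of $\varepsilon$ onto a subspace that contains every $\hat\mu^{(s)}$. Then*

$$\sqrt{L(\hat w)}\le\sqrt{L(w^\circ)}+2\|\eta\|+|\Delta(w^\circ)-\Delta(\hat w)|^{1/2}.$$

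**Proof.** Since $\varepsilon-\eta$ is orthogonal to $\hat\mu(w)$, the difference $\|Y-\hat\mu(w)\|^2-\|\mu+\eta-\hat\mu(w)\|^2$ does not depend on $w$. Hence $\mathrm{LsoCV}(\hat w)\le\mathrm{LsoCV}(w^\circ)$ reads

$$\|\mu+\eta-\hat\mu(\hat w)\|^2\le\|\mu+\eta-\hat\mu(w^\circ)\|^2+\Delta(w^\circ)-\Delta(\hat w).$$

Take square roots and apply the triangle inequality on each side. ∎

**Proof of Theorem 2.1.**

*Step 1: the remainder $\Delta$.* Fix a candidate, suppress $s$, and put $\Gamma=X'V^{-1}X+\Lambda$. Since $\Gamma\ge X'V^{-1}X$, the matrix $V^{-1/2}PV^{1/2}=V^{-1/2}X\Gamma^{-1}X'V^{-1/2}$ is symmetric with eigenvalues in $[0,1]$. Its diagonal blocks $V_i^{-1/2}P_{ii}V_i^{1/2}$ are positive semi-definite, so their norms are at most their traces. Condition 4 therefore gives

$$\|P\|\le\kappa,\qquad\|I-P\|\le\kappa,\qquad\|P_{ii}\|\le\kappa\tau_n. \tag{A.2}$$

By Condition 1 we may work on the event $\kappa\tau_n\le1/2$. There the deleted fits exist, because $\Gamma^{-1/2}X_i'V_i^{-1}X_i\Gamma^{-1/2}$ has trace $\operatorname{tr}P_{ii}<1$.

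Let $\hat\beta$ and $\tilde\beta_i$ be the coefficients fitted with and without subject $i$. Subtracting their normal equations gives $\Gamma(\hat\beta-\tilde\beta_i)=X_i'V_i^{-1}(Y_i-\tilde\mu_i)$. Multiplying by $X_i\Gamma^{-1}$ yields

$$d_i=P_{ii}(Y_i-\tilde\mu_i)=P_{ii}(Y_i-\hat\mu_i+d_i).$$

Thus $\|d\|\le\kappa\tau_n(\|Y-\hat\mu\|+\|d\|)$, and (A.2) gives

$$\|Y-\hat\mu\|\le\kappa\|Y\|,\qquad \|d\|\le2\kappa^2\tau_n\|Y\|.$$

Both bounds are preserved by averaging over $s$. Also $\|Y\|^2=O_p(N)$ by Conditions 2 and 3. So (A.1) and Condition 1 give

$$\sup_{w\in\mathcal H}|\Delta(w)|\le6\kappa^3\tau_n\|Y\|^2=O_p(Nk/n). \tag{A.3}$$

*Step 2: the projection.* Let $\Pi$ be the orthogonal projector onto the span of the columns of all the matrices $X^{(s)}$ and $V_{(s)}^{-1}X^{(s)}$, and put $\eta=\Pi\varepsilon$. The projector is a function of $\widetilde X$ and has rank at most $2Sk$. Hence

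$$E(\|\eta\|^2\mid\widetilde X)=\operatorname{tr}(\Pi\Sigma\Pi)\le2C_\Sigma Sk,\qquad\text{so}\qquad\|\eta\|^2=O_p(Sk). \tag{A.4}$$

Its range contains every $\hat\mu^{(s)}$, so Lemma 1, (A.3) and (A.4) yield

$$\sqrt{L(\hat w)}\le\sqrt{L(w^\circ)}+O_p(\sqrt{\rho_n\xi_n}). \tag{A.5}$$

Moreover $P(w)=P(w)\Pi$. By (A.2), for every $w$ we have $\|P(w)\varepsilon\|\le\kappa\|\eta\|$ and $\operatorname{tr}\{P(w)\Sigma P(w)'\}\le\kappa^2\operatorname{tr}(\Pi\Sigma\Pi)$. Therefore

$$\sqrt{\xi_n}\le\|\mu-P(w^\circ)\mu\|+\kappa\sqrt{2C_\Sigma Sk}\le\sqrt{L(w^\circ)}+\kappa\|\eta\|+\kappa\sqrt{2C_\Sigma Sk}. \tag{A.6}$$

By (A.4) and Condition 5, this gives $L(w^\circ)\ge\{1-o_p(1)\}\xi_n$. Dividing (A.5) by $\sqrt{L(w^\circ)}$ and using $L(\hat w)\ge L(w^\circ)$ proves (1). ∎

**Proof of Corollary 2.1.** Step 1 holds for the realized matrices, however they were chosen. Let $\Pi$ project onto the span of the columns of the $X^{(s)}$ alone, so that (A.4) still holds. Lemma 1 gives $\sqrt{L(\hat w)}\le\sqrt{L(w^\circ)}+O_p(\{(S+N/n)k\}^{1/2})$. Now divide by $\sqrt{L(w^\circ)}$. ∎

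The remaining material is needed only for Section 3. The next lemma says that the residuals of the candidates cannot nearly cancel in an average.

**Lemma 2.** *In the setting of Section 3, let $G=X'X/T$ have its eigenvalues in $[1/c,c]$, where $c\ge1$. There is a constant $C=C(c,k,S)$ such that, for all $z\in\mathbb R^T$, $w\in\mathcal H$ and $s$,*

$$w_s\|z-P^{(s)}z\|\le C\|z-P(w)z\|.$$

**Proof.** Rotate the spline columns so that $F$ is diagonal. This changes neither the fits nor the eigenvalues of $G$. Then $P^{(s)}=T^{-1}X(G+D_s)^{-1}X'$ with $D_s$ diagonal, where an omitted column corresponds to an entry tending to infinity. The constant obtained below does not depend on $D_s$, so by continuity we may take all its diagonal entries in $(0,\infty)$.

Write $z=X\beta+z_0$ with $X'z_0=0$. Then

$$z-P^{(s)}z=z_0+XG^{-1}M_s\beta,\qquad M_s=(G^{-1}+D_s^{-1})^{-1}.$$

The two summands are orthogonal, and $\|XG^{-1}v\|^2$ lies between $T\|v\|^2/c$ and $Tc\|v\|^2$ for every $v$. It therefore suffices to bound $\|w_sM_sM(w)^{-1}\|$.

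Consider the positive diagonal matrices $J_s=(I+D_s^{-1})^{-1}$. We have $J_s/c\le M_s\le G$ and

$$\|M_sJ_s^{-1}\|=\|I+M_s(I-G^{-1})\|\le2c^2.$$

The diagonal matrix $w_sJ_sJ(w)^{-1}$ has entries in $[0,1]$, so $K_s=w_sM_sJ(w)^{-1}$ has norm at most $2c^2$. The sum $K=\sum_sK_s=M(w)J(w)^{-1}$ thus has norm at most $2Sc^2$. Since $M(w)\ge J(w)/c$, it also has $\det K\ge c^{-k}$. Hence

$$\|K^{-1}\|\le\|K\|^{k-1}/\det K\le c^k(2Sc^2)^{k-1}.$$

The identity $w_sM_sM(w)^{-1}=K_sK^{-1}$ completes the proof. ∎

**Proof of Theorem 3.1.** We use two standard facts about $\alpha$-mixing sequences.

- Variables $Z_1,Z_2$ measurable with respect to $\sigma$-fields with mixing coefficient $\alpha$ satisfy $|\operatorname{Cov}(Z_1,Z_2)|\le8\alpha^{1-2/\gamma}(E|Z_1|^\gamma E|Z_2|^\gamma)^{1/\gamma}$ (Hall and Heyde, 1980, Corollary A.2).
- If a sequence has size $-r/(r-1)$ with $r>1$, and bounded moments of order $r+\delta$, its sample mean minus the expectation of that mean tends to zero a.s. (White, 1984, Corollary 3.48).

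*Step 1: the projection.* The vector $x_t$ depends on finitely many lags, so $x_t\varepsilon_t$ and $x_tx_t'$ are mixing of the size in Condition 6(i). The first fact gives $\|X'\varepsilon\|^2=O_p(T)$. The second, with $r=\gamma/2$, gives a constant $c\ge1$ such that the eigenvalues of $G$ lie in $[1/c,c]$ with probability tending to one. Markov's inequality and Condition 6(iii)–(iv) give

$$q^2\equiv\sum_t\|x_t\varepsilon_t\|^2=O_p(T),\qquad h\equiv\max_t\|x_t\|^2/T=o_p(1).$$

Let $\eta$ be the projection of $\varepsilon$ onto the column space of $X$. Then $\|\eta\|^2\le c\|X'\varepsilon\|^2/T=O_p(1)$. We have $P(w)\varepsilon=P(w)\eta$, and $0\le P(w)\le I$ has rank at most $k$. As in (A.6), it follows that $\sqrt{\xi_T^*}\le\sqrt{L(w^\circ)}+\|\eta\|+\sigma\sqrt k$. Hence $L(w^\circ)\xrightarrow{p}\infty$.

From here on, all $O_p$ and $o_p$ terms are uniform in $s$ and $w$. Put $\ell_s=\|\mu-\hat\mu^{(s)}\|$ and apply Lemma 2 to $z=\mu+\eta$, for which $P^{(s)}z=\hat\mu^{(s)}$. This gives

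$$\sum_sw_s\ell_s\le CS\{\sqrt{L(w)}+\|\eta\|\}+\|\eta\|=O_p(1)\sqrt{L(w)}. \tag{A.7}$$

*Step 2: the remainder $\Delta$.* Let $\Gamma_{s,t}$ be the penalized Gram matrix of candidate $s$ with the window around $t$ deleted. With probability tending to one, for all $s$ and $t$, its smallest eigenvalue is at least $T\{1/c-(2b+1)h\}\ge T/(2c)$. Subtracting the normal equations gives

$$d_t^{(s)}=x_t^{(s)\prime}\Gamma_{s,t}^{-1}\sum_{|u-t|\le b_s}x_u^{(s)}(y_u-\hat\mu_u^{(s)}).$$

Thus $|d_t^{(s)}|\le2c\|x_t\|a_t/T$, where $a_t=\sum_{|u-t|\le b}\|x_u\|\,|y_u-\hat\mu_u^{(s)}|$. Since $y_u-\hat\mu_u^{(s)}=\varepsilon_u+\mu_u-\hat\mu_u^{(s)}$, the vector $a=(a_t)$ satisfies $\|a\|\le(2b+1)(q+\sqrt{Th}\,\ell_s)$. By the Cauchy–Schwarz inequality,

$$\|d^{(s)}\|+|\varepsilon'd^{(s)}|\le2cT^{-1}(\sqrt{Th}+q)\|a\|=O_p(1)(1+\sqrt h\,\ell_s).$$

Averaging over $s$, and using (A.7), $h=o_p(1)$ and $L(w^\circ)\xrightarrow{p}\infty$, we obtain

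$$\|d(w)\|+|\varepsilon'd(w)|=o_p(1)\sqrt{L(w)}.$$

By (A.1),

$$|\Delta(w)|\le2|\varepsilon'd(w)|+2\sqrt{L(w)}\,\|d(w)\|+\|d(w)\|^2=o_p(1)L(w).$$

Lemma 1 and $L(w^\circ)\le L(\hat w)$ now give

$$\{1-o_p(1)\}\sqrt{L(\hat w)}\le\sqrt{L(w^\circ)}+O_p(1).$$

Since $L(w^\circ)\xrightarrow{p}\infty$, the theorem follows. ∎

## References

Bellec, P.C., 2018. Optimal bounds for aggregation of affine estimators. Ann. Statist. 46, 30–59.

Cheng, X., Hansen, B.E., 2015. Forecasting with factor-augmented regression: A frequentist model averaging approach. J. Econometrics 186, 280–293.

Gao, Y., Zhang, X., Wang, S., Zou, G., 2016. Model averaging based on leave-subject-out cross-validation. J. Econometrics 192, 139–151.

Hall, P., Heyde, C.C., 1980. Martingale Limit Theory and Its Application. Academic Press, New York.

Hansen, B.E., 2007. Least squares model averaging. Econometrica 75, 1175–1189.

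Hansen, B.E., Racine, J.S., 2012. Jackknife model averaging. J. Econometrics 167, 38–46.

Li, K.-C., 1987. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. Ann. Statist. 15, 958–975.

Liao, J.-C., Tsay, W.-J., 2020. Optimal multistep VAR forecast averaging. Econometric Theory 36, 1099–1126.

Nemirovski, A., 2000. Topics in non-parametric statistics. In: Lecture Notes in Mathematics, vol. 1738. Springer, Berlin, pp. 85–277.

Peng, J., 2025. Mallows-type model averaging: Non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

Peng, J., 2026. Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Rice, J.A., Silverman, B.W., 1991. Estimating the mean and covariance structure nonparametrically when the data are curves. J. R. Stat. Soc. Ser. B 53, 233–243.

Rigollet, P., 2012. Kullback–Leibler aggregation and misspecified generalized linear models. Ann. Statist. 40, 639–665.

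Tsybakov, A.B., 2003. Optimal rates of aggregation. In: Learning Theory and Kernel Machines. Springer, Berlin, pp. 303–313.

Wan, A.T.K., Zhang, X., Zou, G., 2010. Least squares model averaging by Mallows criterion. J. Econometrics 156, 277–283.

White, H., 1984. Asymptotic Theory for Econometricians. Academic Press, Orlando.

Xu, G., Huang, J.Z., 2012. Asymptotic optimality and efficient computation of the leave-subject-out cross-validation. Ann. Statist. 40, 3003–3030.

Yu, D., Zhang, X., Liang, H., 2024. Unified optimal model averaging with a general loss function based on cross-validation. arXiv:2412.09804.

Zhang, X., 2021. A new study on asymptotic optimality of least squares model averaging. Econometric Theory 37, 388–407.

Zhang, X., Wan, A.T.K., Zou, G., 2013. Model averaging by jackknife criterion in models with dependent data. J. Econometrics 174, 82–94.
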